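# Robbins–Monro Conditions for the Local Steps of Local SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ agents that minimize an average of heterogeneous smooth functions by Local SGD, taking $H_i$ local steps in round $i$. With Robbins–Monro stepsizes, the method converges if the agents communicate after every step. We ask how rarely they may communicate before it stops converging. Let $\gamma_i$ be the sum of the stepsizes used in round $i$. The iterates converge almost surely to a minimizer on every strongly convex problem if and only if $\gamma_i\to0$, and on every convex problem if and only if $\sum_i\gamma_i^3<\infty$. For nonconvex problems, the cubic sum in the known bounds is not the right quantity. For regular schedules, which include all those with nonincreasing $\gamma_i$, the gradient tends to zero on every problem if and only if $\sum_i\gamma_i^5<\infty$. Between the two thresholds, inserting additional communications can destroy convergence. If $S_T$ is the sum of the first $T$ stepsizes, the critical numbers of rounds among all schedules are $S_T$, $S_T^{3/2}$ and $S_T^{5/4}$ in the three settings.

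## 1. Introduction

Stochastic Gradient Descent (SGD) comes with a classical rule for its stepsizes $\eta_t$: their sum should diverge and the sum of their squares should converge [1]. Under this rule, the iterates converge to a minimizer on smooth convex problems, and the gradients tend to zero on smooth nonconvex problems [2, 3].

In Local SGD [4], several agents run SGD on their own data and average their models from time to time. The method therefore has a second schedule, the numbers $H_1,H_2,\dots$ of local steps between communications. Long rounds save communication, but they let agents with different data drift apart.

Qin, Etesami and Uribe [5] bounded the error of Local SGD in terms of this whole sequence. In their convex and nonconvex bounds, the schedule enters through $\sum_iH_i^3$. This suggests a question: *what is the Robbins–Monro condition for the local steps, and is it a condition on cubes?* We show that cubes are exactly right for convex problems. For nonconvex problems the answer is a fifth power, provided the schedule does not oscillate too much.

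### 1.1 Related Work

For a fixed number of local steps, upper bounds in the heterogeneous setting appear in [6, 7, 8] and lower bounds in [9, 10, 11]. These lower bounds fix a horizon and choose an instance for it, so they do not determine which infinite schedules converge. Increasing local steps were studied in [5, 12] and decreasing ones in [13, 14]. The bound in [14] also contains the sum of cubes.

The closest asymptotic work we know is that of Li, Liang, Chang and Zhang [15], who prove limit theorems for Local SGD with growing intervals. They use our $\gamma_i$ as an effective stepsize and assume that it is square summable. Cube-summable stepsizes are a known sufficient condition for random reshuffling [16]. We know of no earlier necessary and sufficient condition for Local SGD on general convex or nonconvex problems, and no nonconvex guarantee of $\nabla f\to0$ beyond cube summability.

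Our nonconvex analysis builds on the idea that local methods optimize a modified objective. This is exact for quadratics [17] and for FedProx, where the objective is an average of Moreau envelopes [18]. Expansions in the stepsize appear in [19]. Charles and Rush [20] showed that the update of federated averaging is in general not a gradient field. We bound its non-gradient part and show that this part determines the threshold. One of our counterexamples borrows the flashing ratchet mechanism from physics [21].

### 1.2 Contributions and Organization

| Problems | Conclusion | Necessary and sufficient condition | Critical number of rounds |
|---|---|---|---|
| Strongly convex | Iterates converge to the minimizer | $\gamma_i\to0$ | $S_T$ |
| Convex | Iterates converge to a minimizer | $\sum\gamma_i^3<\infty$ | $S_T^{3/2}$ |
| Nonconvex | $\nabla f\to0$ | $\sum\gamma_i^5<\infty$ (regular schedules) | $S_T^{5/4}$ |

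- For convex functions, we prove that the cubic condition is necessary. One fixed noiseless problem in the plane sends the iterates to infinity under every schedule that violates it.
- For nonconvex functions, we improve the exponent from three to five under the assumptions of [5], and we prove that five is optimal.
- We show that convergence is not monotone in communication. A regular schedule tolerates all additional communications exactly when $\sum\gamma_i^3<\infty$.
- We prove the last column of the table for all schedules, regular or not.

The first row and the sufficiency in the second row follow by standard arguments and are included for completeness.

Section 2 gives the setting, Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

## 2. Problem Formulation

Agent $j\in[n]$ holds a function $f_j:\mathbb R^d\to\mathbb R$ with $L$-Lipschitz gradient. The goal is to minimize $f=\frac1n\sum_jf_j$, where $f^\star=\inf f>-\infty$. At time $t$, agent $j$ observes $\nabla f_j(x_j^t)+\xi_j^t$ at its iterate $x_j^t$. Given the history $\mathcal F_t$, the noise satisfies
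$$\mathbb E[\xi_j^t\mid\mathcal F_t]=0,\qquad \mathbb E[\|\xi_j^t\|^2\mid\mathcal F_t]\le\sigma^2 .$$
A *problem* consists of the functions, the noise and a common deterministic initial point. We use one of two further assumptions.

**Assumption 1.** Each $f_j$ is $\mu$-strongly convex for some $\mu\ge0$, and $f$ has a minimizer.

**Assumption 2** (bounded gradient dissimilarity [5, 8]). There are constants $G,B$ with $\frac1n\sum_j\|\nabla f_j(x)\|^2\le G^2+B^2\|\nabla f(x)\|^2$ for all $x$.

### 2.1 Local Stochastic Gradient Descent

Throughout, we fix arbitrary deterministic stepsizes with
$$\eta_t>0,\qquad\sum_t\eta_t=\infty,\qquad\sum_t\eta_t^2<\infty .$$
A *schedule* is an infinite deterministic sequence of communication times $0=\tau_0<\tau_1<\cdots$. Round $i$ consists of the $H_i=\tau_i-\tau_{i-1}$ times $\tau_{i-1}\le t<\tau_i$.

> **Algorithm 1: Local SGD.** Start every agent at $X_0$. For $t=0,1,\dots$:
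>
> 1. Each agent sets $x_j^{t+1}=x_j^t-\eta_t(\nabla f_j(x_j^t)+\xi_j^t)$.
> 2. If $t+1=\tau_i$, every $x_j^{t+1}$ is replaced by the average over the agents, denoted $X_i$.

**Definition 1.** The *duration* of round $i$ is $\gamma_i=\sum_{t=\tau_{i-1}}^{\tau_i-1}\eta_t$.

**Definition 2.** A schedule is *convergent for convex problems* if $X_i$ converges almost surely to a minimizer on every problem satisfying Assumption 1. Restricting to $\mu>0$ defines *convergent for strongly convex problems*. It is *convergent for nonconvex problems* if $\nabla f(X_i)\to0$ almost surely on every problem satisfying Assumption 2.

In all our positive results, the distance from each $x_j^t$ to the latest $X_i$ tends to zero. The conclusions therefore hold for the local iterates as well.

## 3. Convergence Results for Local SGD

All counterexamples below have two agents and exact gradients.

### 3.1 Convergence Result for Strongly Convex Functions

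**Theorem 1.** *A schedule is convergent for strongly convex problems if and only if $\gamma_i\to0$.*

### 3.2 Convergence Result for Convex Functions

**Theorem 2.** *A schedule is convergent for convex problems if and only if $\sum_i\gamma_i^3<\infty$. Moreover:*

1. *There is a single problem on $\mathbb R^2$ satisfying Assumption 1 on which $\|X_i\|\to\infty$ whenever $\sum_i\gamma_i^3=\infty$.*
2. *If $\gamma_i\to0$ and $\sum_i\gamma_i^3=\infty$, there is a convex problem on $\mathbb R^2$ whose minimizers form a compact segment and on which $X_i$ does not converge.*

**Remark 1.** In both examples, a round pushes the model along the set of minimizers by an amount of order $\gamma_i^3$, and nothing pushes it back. So the cubic sum of [5] measures an actual displacement.

### 3.3 Convergence Result for Non-Convex Functions

**Definition 3.** A schedule is *regular* if there are numbers $\theta_i\ge0$ such that
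$$\sum_i|\theta_{i+1}-\theta_i|+\sum_i\gamma_i(\gamma_i-\theta_i)^2<\infty .$$

Taking $\theta_i=\gamma_i$ covers all durations that are nonincreasing or of bounded variation. Taking $\theta_i=0$ covers all schedules with $\sum_i\gamma_i^3<\infty$.

**Theorem 3.** *A regular schedule is convergent for nonconvex problems if and only if $\sum_i\gamma_i^5<\infty$. If the sum is finite, $f(X_i)$ also converges almost surely. If it is infinite and $\gamma_i\to0$, there is a counterexample on $\mathbb R^3$ whose local functions are $C^\infty$ and bounded together with each of their derivatives.*

**Remark 2.** A displacement error $\varepsilon$ in a gradient step of size $\gamma$ can raise the objective by about $\varepsilon^2/\gamma$. A round differs from a gradient step on $f$ by $O(\gamma^2)$, which gives the usual cube. We show that it differs from a gradient step on a surrogate $\Phi_\gamma$ by only $O(\gamma^3)$, which gives the fifth power. This needs no smoothness beyond Lipschitz gradients. Regularity controls the cost of changing the surrogate between rounds.

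A *refinement* of a schedule keeps all its communication times and possibly adds others.

**Theorem 4.** *All refinements of a regular schedule are convergent for nonconvex problems if and only if $\sum_i\gamma_i^3<\infty$.*

**Example 1.** Let $\eta_t=(t+1)^{-\alpha}$ with $\frac12<\alpha<1$. Let $H_i=\lceil ai^s\rceil$ with $a,s>0$, which up to rounding is the increasing strategy of [5]. It is convergent for strongly convex, convex and nonconvex problems exactly when, respectively,
$$s<\frac{\alpha}{1-\alpha},\qquad s<\frac{\alpha-1/3}{1-\alpha},\qquad s<\frac{\alpha-1/5}{1-\alpha}.$$

**Remark 3.** For $\alpha=2/3$ and $H_i=i$ we have $\gamma_i\asymp i^{-1/3}$. This schedule is convergent for nonconvex problems, but one of its refinements is not. The refinement has $\sum_i\gamma_i^m<\infty$ for every $m>3$. Hence regularity cannot be dropped from Theorem 3.

Finally, let $S_T=\sum_{t<T}\eta_t$, and let $R(T)$ be the number of rounds completed by time $T$.

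**Corollary 1.** *Let $\rho^\star=1$, $3/2$ and $5/4$ for strongly convex, convex and nonconvex problems, respectively. Every convergent schedule, regular or not, satisfies $R(T)/S_T^{\rho^\star}\to\infty$. For every $\rho>\rho^\star$, communicating whenever $\lfloor S_t^\rho\rfloor$ increases gives a convergent schedule with $R(T)\le S_T^\rho$.*

**Example 2.** For $\eta_t\asymp1/t$, the critical numbers of rounds are $\log T$, $(\log T)^{3/2}$ and $(\log T)^{5/4}$.

## 4. Conclusions

We determined which communication schedules preserve the convergence of SGD. The characterization covers all schedules for strongly convex and convex problems, and all regular schedules for nonconvex problems. The critical growth exponent of the number of rounds is determined in all three settings without any regularity assumption. These results concern convergence and do not improve finite-horizon rates.

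An exact nonconvex criterion for irregular schedules remains open. Our smooth nonconvex counterexamples also have unbounded trajectories, and the threshold may change if the iterates are assumed bounded.

## Appendix A. Omitted Proofs

We write $\sum_{t\in(i)}$ for a sum over round $i$, and $\mathbb E_i$ for expectation given $\mathcal F_{\tau_{i-1}}$. Constants $C$ may depend on the problem but not on time. Put
$$q_i=\sum_{t\in(i)}\eta_t^2,\qquad s_t=\sum_{u=\tau_{i-1}}^{t-1}\eta_u\quad\text{for }t\text{ in round }i.$$
Then $\sum_i\gamma_i=\infty$, $\sum_iq_i<\infty$ and $q_i\le\gamma_i^2$. For any $K$-Lipschitz function $h$ on $[0,\gamma_i]$,
$$\Big\|\sum_{t\in(i)}\eta_th(s_t)-\int_0^{\gamma_i}h(s)\,ds\Big\|\le\frac{Kq_i}2. \tag{1}$$
Let $\zeta(x)=\max_j\|\nabla f_j(x)\|$, $\zeta_i=\zeta(X_{i-1})$, and
$$N_i=\frac1n\sum_j\sum_{t\in(i)}\eta_t\xi_j^t,\qquad \nu_i=\max_j\max_{t\in(i)}\Big\|\sum_{u=\tau_{i-1}}^{t}\eta_u\xi_j^u\Big\| .$$
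Thus $\mathbb E_iN_i=0$, $\|N_i\|\le\nu_i$, and
$$X_i=X_{i-1}-\frac1n\sum_j\sum_{t\in(i)}\eta_t\nabla f_j(x_j^t)-N_i. \tag{2}$$

We use the Robbins–Siegmund theorem [2] in the following form. Let $Z_i\ge0$ be $\mathcal F_{\tau_i}$-measurable, let $W_i\ge0$ be $\mathcal F_{\tau_{i-1}}$-measurable, and let $\varepsilon_i\ge0$ be summable constants. If $\mathbb E_iZ_i\le(1+\varepsilon_i)Z_{i-1}+\varepsilon_i-W_i$ for all large $i$, then almost surely $Z_i$ converges and $\sum_iW_i<\infty$.

Most of our counterexamples are *mirror pairs*: $f_1(y,z)=F(y,z)$ and $f_2(y,z)=F(y,-z)$, with exact gradients and initial value $z=0$. By symmetry, the agents are always at $(y_t,z_t)$ and $(y_t,-z_t)$. So $(y_t,z_t)$ follows gradient descent on $F$, except that each communication resets $z$ to zero. We write $X_i=(Y_i,0)$.

We also fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$.

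### A.1 Proof of Theorem 1

We state each lemma where it is first needed and prove it in Section A.5.

**Lemma 1 (Drift Lemma).** *If $L\gamma_i\le\frac12$, then for all $j$ and all $t$ in round $i$,*
$$\|x_j^t-X_{i-1}+s_t\nabla f_j(X_{i-1})\|\le L\gamma_i^2\zeta_i+2\nu_i,\qquad\|x_j^t-X_{i-1}\|\le2\gamma_i\zeta_i+2\nu_i .$$
*For every schedule, $\mathbb E_i\nu_i^2\le4n\sigma^2q_i$. Almost surely, $\nu_i\to0$ and $\sum_iN_i$ converges.*

**Sufficiency.** Let $x^\star$ be the minimizer, $\tilde X_i=X_i-\sum_{k>i}N_k$, and $r_i=\|\tilde X_i-x^\star\|$. We have $\zeta(x)\le C(1+\|x-x^\star\|)$. So Lemma 1 gives, almost surely, $\|x_j^t-\tilde X_{i-1}\|\le o(1)(1+r_{i-1})$ throughout round $i$.

For $\gamma\le1/L$, the map $x\mapsto x-\gamma\nabla f(x)$ contracts by the factor $1-\mu\gamma$. Hence (2) gives
$$r_i\le(1-\mu\gamma_i)r_{i-1}+o(\gamma_i)(1+r_{i-1}).$$
Since $\sum_i\gamma_i=\infty$, it follows that $r_i\to0$, and so $X_i\to x^\star$.

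**Necessity.** Take $f_1(x)=(x-1)^2$ and $f_2(x)=\frac12(x+2)^2$, so that $f'(x)=\frac32x$. For $m=1,2$, let $P_m=\prod_{t\in(i)}(1-m\eta_t)=e^{-m\gamma_i}+o(1)$. Then
$$X_i=\tfrac12(P_1+P_2)X_{i-1}-\tfrac12(1-2P_1+P_2)=\tfrac12(P_1+P_2)X_{i-1}-\tfrac12(1-e^{-\gamma_i})^2+o(1).$$
Thus $X_i\to0$ forces $\gamma_i\to0$. ∎

This example satisfies both assumptions, so $\gamma_i\to0$ is necessary in all three settings.

### A.2 Proof of Theorem 2

**Sufficiency.** We use the standard descent step, as in [5, Lemma 1]. Fix a minimizer $x^\star$. Let $\bar x_t$ and $\bar g_t$ be the averages of $x_j^t$ and $\nabla f_j(x_j^t)$ over $j$. Put $e_t=f(\bar x_t)-f^\star$ and $V_t=\frac1n\sum_j\|x_j^t-\bar x_t\|^2$. Convexity and smoothness give
$$\langle\bar g_t,\bar x_t-x^\star\rangle\ge e_t-\tfrac L2V_t,\qquad\|\bar g_t\|^2\le4Le_t+2L^2V_t .$$
Once $\eta_t\le1/(4L)$, we therefore have
$$\mathbb E[\|\bar x_{t+1}-x^\star\|^2\mid\mathcal F_t]\le\|\bar x_t-x^\star\|^2-\eta_te_t+2L\eta_tV_t+\sigma^2\eta_t^2 .$$
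Lemma 1 gives $V_t\le8\gamma_i^2\zeta_i^2+8\nu_i^2$. Summing over a round, we get for large $i$
$$\mathbb E_i\|X_i-x^\star\|^2\le(1+C\gamma_i^3)\|X_{i-1}-x^\star\|^2+C(\gamma_i^3+q_i)-\mathbb E_i\sum_{t\in(i)}\eta_te_t .$$

By the Robbins–Siegmund theorem, $\|X_i-x^\star\|$ converges almost surely. This holds simultaneously for a countable dense set of minimizers, and hence for all minimizers.

Taking expectations also gives $\sum_t\eta_t\mathbb Ee_t<\infty$, so $\liminf e_t=0$ almost surely. Since $X_i$ is bounded, Lemma 1 shows that the movement within a round tends to zero. Thus some cluster point of $X_i$ is a minimizer, and the distance to it converges to zero.

**Part 1.** Let $h(r)=r^2/2$ for $r\le1$ and $h(r)=r-\frac12$ for $r\ge1$. Take the mirror pair of
$$F(y,z)=h\big(\sqrt{y^2+z^2}\big)-y-2z,$$
started at $(1,0)$. Both functions are convex and $1$-smooth, and $f$ is minimized on the ray $\{y\ge1,\ z=0\}$. While $y_t\ge1$, the local updates are
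$$y_{t+1}=y_t+\eta_t\Big(1-\frac{y_t}{\sqrt{y_t^2+z_t^2}}\Big),\qquad z_{t+1}=z_t+\eta_t\Big(2-\frac{z_t}{\sqrt{y_t^2+z_t^2}}\Big).$$
So $y_t$ is nondecreasing and $z_t\ge s_t$.

If $y_t$ were bounded, there would be $c>0$ with $y_{t+1}-y_t\ge c\,\eta_t\min\{s_t^2,1\}$ for all $t$. By (1),
$$\sum_{t\in(i)}\eta_t\min\{s_t^2,1\}\ge\tfrac13\min\{\gamma_i,1\}^3-q_i. \tag{3}$$
The right side has infinite sum when $\sum_i\gamma_i^3=\infty$, a contradiction. Hence $y_t\to\infty$. This also proves necessity.

**Part 2.** Here $s_t\to0$, and $\sum_t\eta_ts_t^2=\infty$ by (3). Set $u_1=\frac12$. Given $u_k$, choose a finite time interval $J_k$, later than the previous ones, such that:

- $J_k$ is made of whole rounds of duration at most $u_k$;
- $\sum_{t\in J_k}\eta_ts_t^2\ge1$.

Then put $\ell_k=\min\{s_t/6:t\in J_k,\ s_t>0\}$ and $u_{k+1}=\ell_k/8$. Define
$$\beta(p)=c\sum_k(-1)^kp^2\,\chi(p/u_k)\big(1-\chi(2p/\ell_k)\big).$$
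The summands have disjoint supports and uniformly bounded second derivatives. For a small absolute $c>0$, the function $\beta$ is even, $\beta(0)=\beta'(0)=0$, and $\beta'$ is $1$-Lipschitz. Moreover, $\beta(p)=(-1)^kcp^2$ on $[\ell_k,u_k]$.

Let $\phi(y,z)$ be the convex conjugate of
$$\Psi(v,p)=\tfrac12v^2+p^2+|v-\beta(p)| .$$
As a maximum of two $1$-strongly convex functions, $\Psi$ is $1$-strongly convex. So $\phi$ is convex and $1$-smooth. It is even in $z$, and its set of minimizers is $\partial\Psi(0,0)=[-1,1]\times\{0\}$.

The relation $(v,p)=\nabla\phi(y,z)$ means that
$$y=v+\lambda,\qquad z=2p-\lambda\beta'(p)$$
for some $\lambda\in[-1,1]$, where $\lambda=\operatorname{sign}(v-\beta(p))$ if $v\ne\beta(p)$. For $0\le z\le\frac12$, the second equation gives $z/3\le p\le z$, and so $|\beta(p)|\le\frac18$. The first equation then gives
$$y\ge-\tfrac12\ \Rightarrow\ v\ge\beta(p),\qquad y\le\tfrac12\ \Rightarrow\ v\le\beta(p). \tag{4}$$

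Take the mirror pair of $F=\phi-z$, for which $f=\phi$. The local updates are $y_{t+1}=y_t-\eta_tv_t$ and $z_{t+1}=z_t+\eta_t(1-p_t)$. On $J_k$, induction gives $s_t/2\le z_t\le s_t$, so $s_t/6\le p_t\le s_t$. Therefore
$$(-1)^k\sum_{t\in J_k}\eta_t\beta(p_t)\ge c/36 .$$

Suppose that $X_i$ converges. Then so does $y_t$, by Lemma 1. If its limit is nonnegative, (4) shows that $y_t$ falls by at least $c/36$ across $J_k$ for every large even $k$. If the limit is negative, $y_t$ rises by at least $c/36$ across $J_k$ for every large odd $k$. Both cases contradict convergence. ∎

### A.3 Proof of Theorem 3

For $0<s\le1/(2L)$, let $M_sf_j(x)=\min_w\{f_j(w)+\|w-x\|^2/(2s)\}$ be the Moreau envelope, and let $M_0f_j=f_j$. Define the surrogate
$$\Phi_\theta(x)=\frac1n\sum_j\int_0^1M_{u\theta}f_j(x)\,du,\qquad0\le\theta\le\frac1{2L}.$$

**Lemma 2 (Surrogate Lemma).** *We have $\Phi_0=f$, each $\Phi_\theta$ is $2L$-smooth, and*
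$$|\Phi_\theta(x)-\Phi_{\theta'}(x)|\le\zeta(x)^2|\theta-\theta'|,\qquad\|\nabla\Phi_\theta(x)-\nabla\Phi_{\theta'}(x)\|\le2L\zeta(x)|\theta-\theta'|.$$
*If $L\gamma_i\le\frac12$, then*
$$\|X_i-X_{i-1}+\gamma_i\nabla\Phi_{\gamma_i}(X_{i-1})+N_i\|\le5L^2\gamma_i^3\zeta_i+2Lq_i\zeta_i+2L\gamma_i\nu_i .$$

A *block* $I$ is a finite set of consecutive rounds, and its duration is $\Lambda(I)=\sum_{i\in I}\gamma_i$. We write $I<I'$ if $I$ ends before $I'$ begins.

**Lemma 3 (Block Lemma).** *Let $r\in\{1,2\}$ and $A\ge1$. Suppose the schedule is regular, $\gamma_i\to0$, and $\sum_i\gamma_i^{2r+1}=\infty$. Then there are blocks $I_0<I_1<\cdots$ and numbers $\kappa_k\in(0,1]$ with $\sum_k\kappa_k=\infty$ such that*
$$\frac A{\kappa_k}\le\Lambda(I_k)\le\frac{A+1}{\kappa_k},\qquad\sum_{i\in I_k:\ \gamma_i^r<\kappa_k}\gamma_i\le\frac1{\kappa_k}.$$

The next lemma builds a landscape of gentle ramps and occasional cliffs, and gives conditions under which a sequence crosses it.

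**Lemma 4 (Ramp Lemma).** *There is an absolute constant $\delta\in(0,\frac1{16})$ with the following property. Given $\kappa_0,\kappa_1,\ldots\in(0,1]$ with infinite sum, there is $\psi\in C^\infty(\mathbb R)$, bounded together with each derivative, such that $|\psi'|\le2$ and, for all $k\ge0$,*
$$\psi'\le\frac{\kappa_k}{32}\ \text{ on }[k-0.3,\,k+1.3],\qquad\psi'\le-\delta\kappa_k\ \text{ on }[k-0.3,\,k+1.3]\setminus[k+0.4,\,k+0.6]. \tag{5}$$
*Furthermore, suppose $\sum_{i>i_0}q_i\le\frac14$, and let $I_0<I_1<\cdots$ be blocks after round $i_0$. Let $(Y_i)_{i\ge i_0}$ start at $0$, with increments that tend to zero and have size at most $\frac1{20}$. Assume that for every $k\ge0$:*

- *(C1) $Y_i-Y_{i-1}\ge-q_i$ whenever $|Y_{i-1}-k|\le\frac14$;*
- *(C2) if $Y_{i-1}\in[k-\frac14,k+1]$ for all $i\in I_k$, then $\sum_{i\in I_k}(Y_i-Y_{i-1})\ge\frac54$.*

*Then $\limsup_i|\psi'(Y_i)|\ge1$.*

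The last lemma does not require regularity.

**Lemma 5 (Climbing Lemma).** *Suppose $\gamma_i\to0$, and there are blocks $I_0<I_1<\cdots$ with $\sum_{i\in I_k}\gamma_i^3\ge16$ and $\sum_k1/\Lambda(I_k)=\infty$. Then there is a $C^\infty$ mirror pair on $\mathbb R^3$, bounded together with each derivative, on which $\limsup_i\|\nabla f(X_i)\|\ge1$.*

**Sufficiency.** The sequence $\theta_i$ has a limit. This limit is zero, because $\gamma_i\to0$, $\sum_i\gamma_i=\infty$ and $\sum_i\gamma_i(\gamma_i-\theta_i)^2<\infty$.

Put $U=1+f-f^\star$. Assumption 2 and the inequality $\|\nabla f\|^2\le2L(f-f^\star)$ give $\zeta^2\le CU$. By Lemma 2, beyond some deterministic index we have
$$Z_i:=1+\Phi_{\theta_i}(X_i)-f^\star\ge\tfrac12U(X_i).$$

Let $D_i=\nabla\Phi_{\theta_i}(X_{i-1})$. Since $q_i/\gamma_i\le\sqrt{q_i}$, Lemma 2 gives
$$X_i=X_{i-1}-\gamma_i(D_i+b_i)-N_i,\qquad\|b_i\|\le C\big[(\gamma_i^2+|\gamma_i-\theta_i|+\sqrt{q_i})\zeta_i+\nu_i\big]. \tag{6}$$
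When $L\gamma_i\le\frac14$, the $2L$-smoothness of $\Phi_{\theta_i}$ yields
$$\begin{aligned}
\Phi_{\theta_i}(X_i)-\Phi_{\theta_i}(X_{i-1})&\le-\gamma_i\langle D_i,D_i+b_i\rangle+\tfrac{\gamma_i}2\|D_i+b_i\|^2-\langle D_i,N_i\rangle+2L\|N_i\|^2\\
&=-\tfrac{\gamma_i}2\|D_i\|^2+\tfrac{\gamma_i}2\|b_i\|^2-\langle D_i,N_i\rangle+2L\|N_i\|^2 .
\end{aligned}$$
Take $\mathbb E_i$, and use Lemma 2 to replace $\Phi_{\theta_i}(X_{i-1})$ by $\Phi_{\theta_{i-1}}(X_{i-1})$. Since $1+\zeta_i^2\le CZ_{i-1}$, we obtain
$$\mathbb E_iZ_i\le(1+C\varepsilon_i)Z_{i-1}-\tfrac{\gamma_i}2\|D_i\|^2,\qquad\varepsilon_i=\gamma_i^5+\gamma_i(\gamma_i-\theta_i)^2+|\theta_i-\theta_{i-1}|+q_i .$$

The $\varepsilon_i$ are summable. Hence, almost surely, $Z_i$ converges and $\Sigma_i:=\sum_{l>i}\gamma_l\|D_l\|^2\to0$. In particular $\zeta_i$ is bounded. It follows that $f(X_i)$ converges, $b_i\to0$, and $D_i-\nabla f(X_{i-1})\to0$.

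For large $i$, choose $m>i$ with $1\le\gamma_{i+1}+\dots+\gamma_m\le2$. By (6) and the Cauchy–Schwarz inequality,
$$\max_{i\le k\le m}\|X_k-X_i\|\le\sqrt{2\Sigma_i}+2\sup_{l>i}\|b_l\|+\sup_{k>i}\Big\|\sum_{l=i+1}^kN_l\Big\|\longrightarrow0 .$$
Some $k\in(i,m]$ satisfies $\|D_k\|^2\le\Sigma_i$. For this $k$,
$$\|\nabla f(X_i)\|\le L\|X_i-X_{k-1}\|+\|\nabla f(X_{k-1})-D_k\|+\sqrt{\Sigma_i}\longrightarrow0 .$$

**Necessity.** Let $\sum_i\gamma_i^5=\infty$. By Section A.1 we may assume $\gamma_i\to0$. Apply Lemma 3 with $r=2$ and $A=17$. The rounds of $I_k$ with $\gamma_i^2\ge\kappa_k$ have total duration at least $16/\kappa_k$, so $\sum_{i\in I_k}\gamma_i^3\ge16$. Also $1/\Lambda(I_k)\ge\kappa_k/18$. Lemma 5 now gives the counterexample, which satisfies Assumption 2 because its gradients are bounded. ∎

### A.4 Proof of Theorem 4

Refining a schedule cannot increase $\sum_i\gamma_i^3$. If this sum is finite, Theorem 3 applies to every refinement with $\theta_i=0$.

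Now let $\sum_i\gamma_i^3=\infty$. As before, we may assume $\gamma_i\to0$. Consider the mirror pair of
$$F(y,z)=\psi(y)+z\chi(z)g(y),\qquad g(y)=2-\sin2\pi y,$$
where $|\psi'|\le2$. Its gradients are bounded by an absolute constant. So we can choose $i_0$, independently of $\psi$, such that $\sum_{i>i_0}q_i\le\frac14$ and the local steps of any later round have total length at most $\frac1{20}$.

Apply Lemma 3 with $r=1$ and $A=1+3/\delta$. Discard the blocks that do not lie after round $i_0$, renumber, and take $\psi$ from Lemma 4. The map $Y_0\mapsto Y_{i_0}$ is continuous and stays within a bounded distance of the identity. We can therefore choose $Y_0$ so that $Y_{i_0}=0$.

We define the refinement recursively, keeping the indices of the original rounds. For $i>i_0$:

- if the fractional part of $Y_{i-1}$ lies in $[0.35,0.65]$, leave round $i$ unchanged;
- otherwise, communicate after every step of round $i$.

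There is no noise, so this defines a deterministic schedule.

Suppose $Y_{i-1}\in[k-\frac14,k+1]$. In an unchanged round, $y_t\in[k+0.3,k+0.7]$, where $g'\ge1$. Also $z_t\le-s_t$, because $g\ge1$. By (1) and (5),
$$Y_i-Y_{i-1}\ge\sum_{t\in(i)}\eta_t\big(s_t-\psi'(y_t)\big)\ge\frac{\gamma_i^2-q_i}2-\frac{\kappa_k\gamma_i}{32}.$$
In a refined round, $z_t=0$ and $y_t$ avoids $[k+0.4,k+0.6]$. So $Y_i-Y_{i-1}\ge\delta\kappa_k\gamma_i$, which proves (C1).

In both cases the increment is at least $\delta\kappa_k\gamma_i-q_i$ if $\gamma_i\ge\kappa_k$, and at least $-\kappa_k\gamma_i-q_i$ otherwise. Summing over $I_k$ gives at least $\delta(A-1)-1-\frac14=\frac74$, which proves (C2).

Since $\partial_yf(Y_i,0)=\psi'(Y_i)$, Lemma 4 gives $\limsup_i\|\nabla f(X_i)\|\ge1$. ∎

### A.5 Proof of Lemmas

**Proof of Lemma 1.** Let $E$ be the largest value of the first left-hand side during the round. For $t$ in the round,
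$$x_j^t-X_{i-1}+s_t\nabla f_j(X_{i-1})=-\sum_{u=\tau_{i-1}}^{t-1}\eta_u\big(\nabla f_j(x_j^u)-\nabla f_j(X_{i-1})+\xi_j^u\big).$$
Hence
$$E\le L\sum_{u\in(i)}\eta_u(E+s_u\zeta_i)+\nu_i\le\tfrac12E+\tfrac12L\gamma_i^2\zeta_i+\nu_i .$$
This gives the first bound, and the second follows from it.

Doob's inequality, applied to each agent, gives $\mathbb E_i\nu_i^2\le4n\sigma^2q_i$. Thus $\sum_i\nu_i^2<\infty$ almost surely. The partial sums of $\sum_iN_i$ form an $L^2$-bounded martingale, so they converge almost surely. ∎

**Proof of Lemma 2.** Fix $j$ and $s\le1/(2L)$. The problem defining $M_sf_j(x)$ is strongly convex. Its solution is $x-sg_s(x)$, where
$$g_s(x)=\nabla f_j\big(x-sg_s(x)\big).$$
The envelope theorem gives $\nabla M_sf_j=g_s$ and $\partial_sM_sf_j=-\frac12\|g_s\|^2$. Since $Ls\le\frac12$, the displayed equation implies
$$\|g_s(x)\|\le2\zeta(x),\qquad\|g_s(x)-g_s(x')\|\le2L\|x-x'\|,\qquad\|g_s(x)-g_{s'}(x)\|\le4L\zeta(x)|s-s'|.$$
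Integrating over $s=u\theta$ and averaging over $j$ proves the claims about $\Phi_\theta$.

Now let $x=X_{i-1}$. By Lemma 1 and the last inequality with $s'=0$,
$$\|\nabla f_j(x_j^t)-g_{s_t}(x)\|\le L\|x_j^t-x+s_tg_{s_t}(x)\|\le5L^2\gamma_i^2\zeta_i+2L\nu_i .$$
By (1), $\sum_{t\in(i)}\eta_tg_{s_t}(x)$ is within $2Lq_i\zeta_i$ of $\int_0^{\gamma_i}g_s(x)\,ds$. The average of this integral over $j$ is $\gamma_i\nabla\Phi_{\gamma_i}(x)$. Substituting into (2) finishes the proof. ∎

**Proof of Lemma 3.** As in Section A.3, $\theta_i\to0$. By adding $2^{-i}$ to $\theta_i$ and ignoring finitely many rounds, we may assume $0<\theta_i\le1$ and $\gamma_i\le1$. Since $\gamma_i^{2r}\le8\theta_i^{2r}+8(\gamma_i-\theta_i)^2$, we have $\sum_i\gamma_i\theta_i^{2r}=\infty$.

Split the rounds into consecutive runs. A run starting at index $a$ has level $h=\theta_a/4$ and continues as long as $2h\le\theta_i\le8h$. Each run is finite. From the start of one run to the start of the next, $\theta$ changes by more than $2h$. So the levels of the runs are summable.

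Cut each run greedily into blocks of duration between $Ah^{-r}$ and $(A+1)h^{-r}$, leaving one remainder of duration less than $Ah^{-r}$. Each block or remainder contributes at most $(A+1)8^{2r}h^r$ to $\sum_i\gamma_i\theta_i^{2r}$. The remainders contribute a finite total. Hence the sum of $h^r$ over the blocks is infinite.

Call a block bad if its rounds with $\gamma_i<h$ have total duration more than $h^{-r}$. Such rounds satisfy $|\gamma_i-\theta_i|\ge h$. A bad block therefore contributes at least $h^{2-r}\ge h^r$ to the finite sum $\sum_i\gamma_i(\gamma_i-\theta_i)^2$. Discard the bad blocks, and set $\kappa=h^r$ for each remaining one. ∎

**Proof of Lemma 4.** Fix smooth functions $\omega,\omega_0:\mathbb R\to[0,1]$ as follows. The function $\omega$ is supported in $[0.4,0.6]$, with $\omega(\frac12)=1$. The function $\omega_0$ is supported in $[-2,3]$ and equals $1$ on $[-1,2]$. Put $w=\int\omega$ and $\delta=w/320$, and let
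$$\psi'(y)=\sum_{k\ge0}\big[c_k\,\omega(y-k)-\delta\kappa_k\,\omega_0(y-k)\big].$$
Denote the integral of the $k$-th summand by $m_k$. Choose $c_k=-1$ if $\sum_{l<k}m_l\ge1$, and $c_k=\kappa_k/32$ otherwise.

In the first case $-1\le m_k<0$, and in the second $w\kappa_k/64\le m_k\le1$. So the partial sums of the $m_k$ stay in $[0,2]$, and $\psi$ is bounded. The derivative bounds and (5) follow from the supports. Since $\sum_k\kappa_k=\infty$, the first case occurs for infinitely many $k$, and for these $k$ we have $\psi'(k+\frac12)\le-1$.

We next show that once $Y$ has reached $[k,\infty)$, it never falls below $k-\frac14$. Otherwise, consider its last visit to $[k,\infty)$ before the first such fall. All steps from that visit to the fall start within $\frac14$ of $k$. By (C1), their total loss is at most $\sum_{i>i_0}q_i\le\frac14$, a contradiction.

Suppose $Y$ has reached $[k,\infty)$ by the start of $I_k$, which is true for $k=0$. Either it reaches $[k+1,\infty)$ before $I_k$ ends, or (C2) applies and it does so at the end of $I_k$. By induction, $Y_i\to\infty$. Its increments tend to zero, so it passes within $o(1)$ of $k+\frac12$ as $k\to\infty$. Since $\psi'$ is Lipschitz, $\limsup_i|\psi'(Y_i)|\ge1$. ∎

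**Proof of Lemma 5.** For $y\in\mathbb R$ and $z\in\mathbb R^2$, put
$$\mathbf u(y)=(\cos y,\sin y),\qquad a=\langle z,\mathbf u(y)\rangle,\qquad b=\langle z,\mathbf u'(y)\rangle .$$
Take the mirror pair of
$$F(y,z)=\psi(y)+\chi(\|z\|)(a+ab),$$
where $|\psi'|\le2$. All constants below are independent of $\psi$. For $\|z\|\le1$,
$$\partial_yF=\psi'(y)+b+b^2-a^2,\qquad\nabla_zF=(1+b)\mathbf u(y)+a\,\mathbf u'(y).$$

Consider a round of small duration $\gamma=\gamma_i$, and put $\Pi=\sum_{t\in(i)}\eta_t|\psi'(y_t)|\le2\gamma$. Since $\nabla F$ is bounded, $\|z_t\|\le C\gamma$. Therefore $\sum_{t\in(i)}|y_{t+1}-y_t|\le\Pi+C\gamma^2$.

Inside the round, the coordinates of $z_t$ in the moving frame $(\mathbf u,\mathbf u')$ satisfy
$$a_{t+1}=a_t-\eta_t(1+b_t)+O(\gamma|y_{t+1}-y_t|),\qquad b_{t+1}=b_t-\eta_ta_t+O(\gamma|y_{t+1}-y_t|).$$
Both start at zero. Summing the first recursion and then the second gives
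$$a_t=-s_t+O(\gamma^2),\qquad b_t=\sum_{u=\tau_{i-1}}^{t-1}\eta_us_u+O(\gamma^3+\gamma\Pi).$$
The last sum lies in $[0,s_t^2/2]$. Hence $b_t=O(\gamma^2)$, and
$$a_t^2-b_t-b_t^2\ge\tfrac12s_t^2-C(\gamma^3+\gamma\Pi).$$
Multiplying by $\eta_t$, summing, and using (1), we get
$$Y_i-Y_{i-1}\ge\frac{\gamma^3}6-\frac{\gamma q_i}2-C\gamma^4-\sum_{t\in(i)}\eta_t\big(\psi'(y_t)+C\gamma^2|\psi'(y_t)|\big).$$
So there is an index $i_0$, independent of $\psi$, such that for all $i>i_0$,
$$Y_i-Y_{i-1}\ge\frac{\gamma_i^3}8-q_i-2\gamma_i\max_{t\in(i)}\max\{\psi'(y_t),0\}. \tag{7}$$

Enlarge $i_0$ so that $\sum_{i>i_0}q_i\le\frac14$, and so that every later round has $\gamma_i\le1$ and moves $y$ by at most $\frac1{20}$ in total. Keep only the blocks after round $i_0$, renumber them, and set $\kappa_k=1/\Lambda(I_k)\le1$. Take $\psi$ from Lemma 4. As in Section A.4, choose $Y_0$ so that $Y_{i_0}=0$.

By (5) and (7), condition (C1) holds. Under the hypothesis of (C2), the total increment over $I_k$ is at least $2-\frac14-\frac1{16}>\frac54$. So Lemma 4 applies, and the claim follows from $\partial_yf(Y_i,0)=\psi'(Y_i)$. ∎

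### A.6 Proof of Corollary 1 and Example 1

**Lower bounds.** Put $R=R(T)+1$, so that $S_T\le\sum_{i\le R}\gamma_i$. If $\gamma_i\to0$, then $S_T=o(R)$. If $\sum_i\gamma_i^3<\infty$, Hölder's inequality applied to tails of the sum gives $S_T=o(R^{2/3})$. This settles the first two cases.

Now let the schedule be convergent for nonconvex problems. Then $\gamma_i\to0$, and we may assume $\sum_i\gamma_i^3=\infty$. Partition all but finitely many rounds into consecutive blocks $I_k$ with $16\le\sum_{i\in I_k}\gamma_i^3\le17$. Write $\Lambda_k=\Lambda(I_k)$. Lemma 5 forces $\sum_k1/\Lambda_k<\infty$.

If $I_k$ has $n_k$ rounds, Hölder's inequality gives $\Lambda_k^{3/2}\le\sqrt{17}\,n_k$. Summing over the blocks with $k\ge k_0$ that are complete by round $R$, we find
$$\sum\Lambda_k\le\Big(\sum\Lambda_k^{3/2}\Big)^{4/5}\Big(\sum\Lambda_k^{-1}\Big)^{1/5}\le(\sqrt{17}\,R)^{4/5}\Big(\sum_{k\ge k_0}\Lambda_k^{-1}\Big)^{1/5}.$$
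The incomplete block contributes $O(R^{2/3})$, and the earlier rounds contribute a constant. Since $k_0$ is arbitrary, $S_T=o(R^{4/5})$.

**Upper bounds.** The stated schedule clearly has $R(T)\le S_T^\rho$. The integers $k_i=\lfloor S_{\tau_{i-1}}^\rho\rfloor+1$ are strictly increasing, and round $i$ ends when $S_t$ first reaches $k_i^{1/\rho}$. Let $\theta_i=k_i^{1/\rho}-(k_i-1)^{1/\rho}$. This sequence is nonincreasing and is $O(i^{1/\rho-1})$.

At either end of a round, the overshoot is at most one stepsize. So $|\gamma_i-\theta_i|\le\eta_{\tau_i-1}+\eta_{\tau_{i-1}-1}$ for $i\ge2$, and these differences are square summable. Hence the schedule is regular and $\gamma_i\to0$. For $m\in\{3,5\}$, we have $\sum_i\gamma_i^m<\infty$ whenever $\rho>m/(m-1)$. Theorems 1–3 complete the proof. ∎

**Example 1.** Here $\tau_i\asymp i^{s+1}$ and $\gamma_i\asymp i^{-\lambda}$, where $\lambda=\alpha-s(1-\alpha)$. If $\lambda\le0$, the schedule fails in all three settings by Section A.1.

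Let $\lambda>0$. The duration $\gamma_i$ is the product of the nondecreasing sequence $H_i$ and the nonincreasing mean stepsize of round $i$. Its variation over $2^k\le i\le2^{k+1}$ is therefore $O(2^{-k\lambda})$, so the schedule is regular. Theorems 1–3 give the conditions $\lambda>0$, $\lambda>\frac13$ and $\lambda>\frac15$, which are the stated bounds on $s$. ∎
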